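# A TWO-THIRDS LAW FOR DETERMINISTIC PARALLEL METHODS FOR A FAMILY OF STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of the viscosity parallel method of Jitpeera, Inchan and Kumam sees $N$ strict pseudo-contractions only through one weighted average of their values. We study how many such steps a deterministic method needs in an infinite-dimensional Hilbert space. Suppose that a common solution lies within distance $R$ of the starting point, and that all normalized residuals are to be at most $R/K$, where $K>60$. The anchored form of their scheme, with parameters prescribed in advance, needs at least a constant times $NK^2$ steps in the worst case. We prove that, for fixed $K$, the optimal number of steps has exact order $N^{2/3}$. For affine mappings it is $K^2+\min\{N,(NK^2)^{2/3}\}$, up to a factor $O(\log^{3/2}N)$. The lower bounds allow adaptive weights, arbitrary evaluation points and unlimited memory.

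AMS Mathematics Subject Classification: 47H09, 47J25, 68Q17.

Key words and phrases: strict pseudo-contractions, parallel method, mixed equilibrium problems, oracle complexity.

## 1. Introduction

In what follows, $H$ is an infinite-dimensional real Hilbert space and $N\ge2$. A mapping $T:H\to H$ is a $k$-strict pseudo-contraction, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in H. \tag{1}$$
Let $T_i$ be a $k_i$-strict pseudo-contraction for $1\le i\le N$. Given a bifunction $F$ and a convex function $\varphi$, the mixed equilibrium problem asks for $x$ with $F(x,y)+\varphi(y)\ge\varphi(x)$ for all $y$. We keep the hypotheses of [5] on $F$ and $\varphi$, with $C=H$, and denote the resolvent of this problem by $J_r$. We assume that
$$\Theta=MEP(F,\varphi)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset .$$

In 2007, López-Acedo and Xu [9] proved weak convergence of a parallel method for the $T_i$. Peng, Liou and Yao [12] combined the parallel method with a viscosity term and a resolvent. In 2011, Jitpeera, Inchan and Kumam [5] studied strong convergence of the scheme
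$$\begin{aligned}
u_n&=J_{r_n}x_n,\qquad y_n=\gamma_nu_n+(1-\gamma_n)\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)y_n
\end{aligned}\tag{2}$$
to the point $z\in\Theta$ satisfying
$$\langle(A-\gamma f)z,x-z\rangle\ge0,\qquad x\in\Theta. \tag{3}$$
Their hypotheses make $A-\gamma f$ Lipschitz and strongly monotone.

Sipoș [13] obtained rates of asymptotic regularity for the parallel method. Linear rates for related methods under regularity assumptions appear in [2, 6]. For a single nonexpansive mapping, Lieder [8] proved the residual bound $2R/(n+1)$ for Halpern's iteration, and Park and Ryu [11] proved a matching lower bound for deterministic methods. Lower bounds for sums and maxima of $N$ components are given in [3, 14, 17]. They count calls to individual components, so they do not apply to a step that averages all the components at once.

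Scheme (2) has two features that suggest a different question. It uses only the average $\sum_i\eta_i^{(n)}T_iu_n$, never its terms, and it lets the weights change with $n$. We ask how much can be gained from this freedom.

In one **step**, a method chooses $x\in H$ and positive weights $\eta_i$ with sum one, and receives $\sum_i\eta_iT_ix$. It may also evaluate one resolvent $J_r$ at one point. The method knows the $k_i$, a starting point $u$ and a number $R>0$ with $\operatorname{dist}(u,\Theta)\le R$. It is **deterministic** if its choices and its output are functions, otherwise arbitrary, of the earlier replies. We measure accuracy by the normalized residual
$$\rho(x)=\max\Big\{\|x-J_1x\|,\ \max_i(1-k_i)\|x-T_ix\|\Big\},$$
which vanishes exactly on $\Theta$.

For $K>60$ we obtain the following worst-case numbers of steps for reaching $\rho\le R/K$. Absolute constants are omitted.

| Methods and mappings | Lower bound | Upper bound |
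|---|---|---|
| Anchored scheme (2), prescribed parameters | $NK^2$ | |
| Deterministic methods, all mappings | $N^{2/3}$ | $N^{2/3}K^{8/3}$ |
| Deterministic methods, affine $T_i$ and $J_1$ | $K^2+\min\{N,(NK^2)^{2/3}\}$ | the same, times $\log^{3/2}N$ |

Thus, at fixed accuracy, the exponent of $N$ can be lowered from $1$ to $2/3$, and no deterministic method lowers it further. This is possible even though fewer than $N$ averages do not in general determine the values $T_ix$ at a single point. We know of no earlier matching bounds in $N$ for this model.

## 2. Preliminary

We first quote two known facts.

**Lemma 1.** [5, Lemma 9] *The resolvent $J_r$ is single-valued and firmly nonexpansive on $H$, and $\operatorname{Fix}(J_r)=MEP(F,\varphi)$.*

**Lemma 2.** [15] *Let $e_m\ge0$ and $e_{m+1}\le(1-t_m)e_m+t_ms_m$, where $t_m\in(0,1)$, $\sum t_m=\infty$ and $\limsup s_m\le0$. Then $e_m\to0$.*

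Put $D_i=(1-k_i)(I-T_i)$. Expanding (1) shows that $T_i$ is a $k_i$-strict pseudo-contraction if and only if
$$\|D_ix-D_iy\|^2\le2\langle D_ix-D_iy,x-y\rangle,\qquad x,y\in H. \tag{4}$$
Equivalently, $I-D_i$ is nonexpansive. In particular, $D_i$ is $2$-Lipschitz.

A **query** $(x,w)\in H\times\mathbb R^N$ returns $D_wx=\sum_iw_iD_ix$. The average received in a step is equivalent to the query with $w_i=\eta_i/(1-k_i)$. Conversely, two steps answer any query, because every real vector is a difference of two vectors with positive entries. It therefore suffices to count queries.

**Lemma 3.** *Let $p\in\Theta$ and $P_i(x)=2\langle D_ix,x-p\rangle$, so that $P_i(x)\ge\|D_ix\|^2$.*

(i) *For every probability vector $w$,*
$$\|x-\tfrac12D_wx-p\|^2\le\|x-p\|^2-\tfrac14\sum_iw_iP_i(x).$$

(ii) *If $\|x-p\|\le R$ and $\|\sum_{i\in B}D_ix\|\le\tau^2/(2R)$, then $\|D_ix\|\le\tau$ for every $i\in B$.*

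*Proof.* For (i), expand the square and use $\|D_wx\|^2\le\sum_iw_iP_i(x)$. For (ii), use $\sum_{i\in B}\|D_ix\|^2\le2\langle\sum_{i\in B}D_ix,x-p\rangle\le\tau^2$. ∎

For $S\subset\{1,\dots,N\}$, let $\mathbb R^S$ be the space of vectors supported in $S$, and let $w_S$ be the projection of $w$ onto it. The next lemma is in the spirit of Lewis's change of density [7]. The additional difficulty is that the subspace is revealed gradually and earlier choices cannot be revised.

**Lemma 4.** *Let $\kappa=N/(2n)$. Suppose that $w^1,\dots,w^n\in\mathbb R^N$ are presented one at a time. One can choose $\Lambda w^t\in\mathbb R^n$ before seeing $w^{t+1}$ so that $\Lambda$ is linear on $E=\operatorname{span}\{w^1,\dots,w^n\}$ and the following hold.*

(i) *There are $a_1,\dots,a_N$ in the unit ball of $\mathbb R^n$ with $\Lambda w=\sum_iw_ia_i$ for all $w\in E$.*

(ii) *There are a set $S$ with $|S|\ge N/2$ and a linear map $\Phi:\mathbb R^S\to\mathbb R^n$ with $\|\Phi\|^2\le1/\kappa$ such that $\langle\Lambda w,\Phi q\rangle=\langle w,q\rangle$ for all $w\in E$ and $q\in\mathbb R^S$.*

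*Proof.* Let $E_t=\operatorname{span}\{w^1,\dots,w^t\}$. We maintain a positive semidefinite $N\times N$ matrix $\Gamma$ with diagonal entries at most $1$, and put $S=\{i:\Gamma_{ii}<1\}$. After round $t$ we require $\operatorname{tr}\Gamma\le\kappa t$ and
$$\kappa\|w_S\|^2\le\|\Lambda w\|^2\le\langle\Gamma w,w\rangle,\qquad w\in E_t. \tag{5}$$
Start with $\Gamma=0$. A round with $E_t=E_{t-1}$ needs no action. In any other round we first increase $\Gamma$. This can only shrink $S$, so (5) persists on $E_{t-1}$.

On the Euclidean space $\{w_S:w\in E_t\}$, consider the positive semidefinite quadratic form
$$\widehat\Gamma(v)=\min\{\langle\Gamma w,w\rangle:w\in E_t,\ w_S=v\}.$$
A minimizer can be chosen linearly in $v$. The form has at most one eigenvalue below $\kappa$, counted with multiplicity. Otherwise $\langle\Gamma w,w\rangle<\kappa\|w_S\|^2$ for all nonzero $w$ in a two-dimensional subspace of $E_t$. That subspace meets $E_{t-1}$ nontrivially, contrary to (5).

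Suppose there is an eigenvalue $\lambda<\kappa$, with unit eigenvector $v\in\mathbb R^S$. Add $\tau vv^{\mathsf T}$ to $\Gamma$, with the largest $\tau\le\kappa-\lambda$ that keeps the diagonal at most $1$. This raises $\lambda$ by $\tau$ and leaves the other eigenvalues unchanged. Hence
$$\langle\Gamma w,w\rangle\ge(\lambda+\tau)\|w_S\|^2,\qquad w\in E_t,$$
and this remains true when $S$ is updated. If $\tau<\kappa-\lambda$, then $S$ loses an index and we repeat the operation. Any next eigenvalue is at least $\lambda+\tau$, so the increments $\tau$ in this round sum to at most $\kappa$. After finitely many operations,
$$\Delta(w)=\langle\Gamma w,w\rangle-\kappa\|w_S\|^2\ge0,\qquad w\in E_t .$$

Next we extend $\Lambda$. Let $w'$ minimize $\Delta$ on $w^t+E_{t-1}$, and let $\pi:E_t\to E_{t-1}$ be the projection along $w'$. Since $w'$ is $\Delta$-orthogonal to $E_{t-1}$, we have $\Delta(\pi w)\le\Delta(w)$. Consider the quadratic form
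$$\kappa\|w_S\|^2+\big(\|\Lambda\pi w\|^2-\kappa\|(\pi w)_S\|^2\big).$$
The bracket lies in $[0,\Delta(w)]$, so this form lies between the two outer terms of (5). It equals $\|\Lambda w\|^2$ on $E_{t-1}$ and has rank at most $n$. Thus it equals $\|\Lambda w\|^2$ for a linear extension $\Lambda:E_t\to\mathbb R^n$. This completes the round.

At the end, $N-|S|\le\operatorname{tr}\Gamma\le N/2$. By (5), $\Lambda=Z\Gamma^{1/2}$ on $E$ for some linear $Z$ with $\|Z\|\le1$. The vectors $a_i=Z\Gamma^{1/2}e_i$ give (i). Also by (5), the map $\Lambda w\mapsto w_S$ is well defined and has norm at most $\kappa^{-1/2}$. Its adjoint gives (ii). ∎

Let $X$ be the space of square-summable sequences $(v_0,v_1,\dots)$ in $\mathbb R^{n+1}$, and let $U$ be the right shift on $X$. We identify $\mathbb R^{n+1}$ with the sequences supported at index $0$. For finitely supported $v$, put $\Pi v=\sum_lv_l$.

**Lemma 5.** *Let $M\subset X$ be a finite-dimensional space of finitely supported sequences with $U^*M\subset M$. Then the Hilbert–Schmidt norm of $\Pi|_M$ satisfies $\|\Pi|_M\|_{HS}^2=\dim M$.*

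*Proof.* For $v\in M$,
$$\|\Pi v\|^2=\|v\|^2+2\sum_{r\ge1}\langle U^{*r}v,v\rangle.$$
Sum this over an orthonormal basis of $M$. The operator $U^*|_M$ is nilpotent, so its positive powers have trace zero. ∎

## 3. Lower bound theorem

In this section $F=0$ and $\varphi=0$. Then $J_r=I$, and the resolvent gives no information.

**Theorem 1.** *Fix $u\in H$, $R>0$, $k_1,\dots,k_N\in[0,1)$ and a deterministic method that outputs $\hat x$ after at most $n\ge1$ steps. Each of the following holds for some family of affine $k_i$-strict pseudo-contractions with $\operatorname{dist}(u,\Theta)\le R$.*

(a) *If $n\le N/8$, then $\displaystyle\rho(\hat x)\ge\frac R{60}\min\Big\{1,\frac{\sqrt N}{n^{3/4}}\Big\}$.*

(b) *Without restriction on $n$, $\displaystyle\rho(\hat x)\ge\frac R{24\sqrt n}$.*

We answer the queries as though the mappings were one shift with $N$ small offsets. Afterwards we use coordinates that the method has never touched to give one mapping a large residual, without changing any reply. Keeping these coordinates orthogonal to the queries is the classical resisting-oracle device; see [10].

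*Proof.* By translation and scaling, take $u=0$ and $R=\sqrt2$. We may assume that exactly $n$ queries are made. Put
$$\delta=(32n)^{-1/2},\qquad Y=X\oplus\mathbb R\oplus\mathbb R,\qquad \sigma(w)=\sum_iw_i .$$
We construct a linear isometry $\iota:Y\to H$ gradually. In case (b) only, fix at the outset a unit vector $e=\iota(0,0,1)$ and the numbers $c_i=(-1)^i\delta$.

*Step 1. The replies.* Let $M_0=\{0\}$. Suppose that $\iota$ is defined on $M_{t-1}\subset X$ when the query $(x_t,w^t)$ arrives. Let $v_t\in M_{t-1}$ be such that $\iota v_t$ is the projection of $x_t$ onto $\iota M_{t-1}$. Obtain $\Lambda w^t$ from Lemma 4, write $\Lambda'w=(\Lambda w,\sigma(w))\in\mathbb R^{n+1}$, and put
$$g_t=\sigma(w^t)(I-U)v_t-\delta\Lambda'w^t,\qquad M_t=M_{t-1}+\operatorname{span}\{Uv_t,\Lambda'w^t\}.$$
Extend $\iota$ isometrically to $M_t$, sending $M_t\ominus M_{t-1}$ to a subspace orthogonal to $x_1,\dots,x_t$. The reply is
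$$\tfrac13\iota(g_t,0,0)\ \text{ in case (a)},\qquad
\tfrac13\iota\big(g_t,0,\sigma(w^t)\langle x_t,e\rangle+\langle w^t,c\rangle\big)\ \text{ in case (b)}. \tag{6}$$

Once $\hat x$ is announced, extend $\iota$ to all of $Y$, sending the remaining orthogonal complement to a subspace orthogonal to $x_1,\dots,x_n,\hat x$. These extensions exist because $H$ is infinite-dimensional. We then have $\iota^*x_t=(v_t,0,0)$ in case (a), and $\iota^*x_t=(v_t,0,\langle x_t,e\rangle)$ in case (b).

The space $M=M_n$ is $U^*$-invariant, because $U^*Uv_t=v_t$ and $U^*\Lambda'w^t=0$. From now on $\Pi$ denotes its restriction to $M$. Lemma 5 and the definition of $g_t$ give
$$\|\Pi\|_{HS}^2\le2n,\qquad \Pi g_t=-\delta\Lambda'w^t. \tag{7}$$

*Step 2. The hidden parameters.* We find $c\in[-1,1]^N$ and $h\in M$ such that, with $q_i=2\delta^2+c_i^2$,
$$\|h\|\le1,\qquad\langle g_t,h\rangle=-\langle w^t,q\rangle\quad(1\le t\le n). \tag{8}$$
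By (7), the equations in (8) hold for $h=\delta^{-1}\Pi^*\psi$ whenever $\langle\Lambda'w,\psi\rangle=\langle w,q\rangle$ on $E$.

In case (b), $c$ is already fixed. Take $\psi=(0,3\delta^2)$. Then $\|h\|\le3\delta\sqrt{2n}=3/4$.

In case (a), let $S$ and $\Phi$ be as in Lemma 4, and let $Q$ be the orthogonal projection of $\mathbb R^S$ onto $\mathbb R^S\cap E^\perp$. Since $\sum_{j\in S}(1-Q_{jj})\le n$, at least $N/2-2n\ge N/4$ indices $j\in S$ satisfy $Q_{jj}\ge1/2$.

The matrix $Q^\circ=(Q_{ij}^2)$ is symmetric, has nonnegative entries and has row sums $Q_{ii}\le1$. Hence $\|Q^\circ\|\le1$, and
$$\sum_{j\in S}\|\Pi^*(\Phi Q^\circ e_j,0)\|^2\le\|\Pi\|_{HS}^2\|\Phi\|^2\le\frac{4n^2}N .$$
Consequently, some $j\in S$ satisfies
$$Q_{jj}\ge\tfrac12,\qquad\|\Pi^*(\Phi Q^\circ e_j,0)\|\le\frac{4n}N .$$
Put
$$\theta=\tfrac17\min\{1,\sqrt N\,n^{-3/4}\},\qquad c=\theta Qe_j,\qquad\psi=(\theta^2\Phi Q^\circ e_j,\,2\delta^2).$$
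Then $c\perp E$ and $c_j\ge\theta/2$. Since $\theta^2Q^\circ e_j=(c_i^2)_i$, Lemma 4(ii) gives $\langle\Lambda'w,\psi\rangle=\langle w,q\rangle$ on $E$. Finally,
$$\|h\|\le\frac{4n\theta^2}{N\delta}+2\delta\sqrt{2n}\le\frac{4\sqrt{32}}{49}+\frac12<1 .$$

*Step 3. The mappings.* Let $b_i=(a_i,1)$, with $a_i$ from Lemma 4. Then $\|b_i\|^2\le2$, and $\sum_iw_ib_i=\Lambda'w$ on $E$. For $y=(x,\xi,\omega)\in Y$, write
$$s=1-\xi,\qquad v=x-\xi h,\qquad d_i=(I-U)v-\delta sb_i,$$
and define the affine map
$$B_iy=\big(d_i,\ -\langle d_i,h\rangle-q_is,\ \omega+c_is\big).$$
Every $B_i$ vanishes at $p=(h,1,0)$, and $\|p\|\le\sqrt2$.

Since $U$ is an isometry and $b_i\perp Uv$,
$$\|d_i\|^2=2\langle d_i,v\rangle+\delta^2s^2\|b_i\|^2.$$
Using $y-p=(x-h,-s,\omega)$, we obtain
$$\begin{aligned}
2\langle B_iy,y-p\rangle&=2\langle d_i,v\rangle+2q_is^2+2\omega(\omega+c_is)\\
&=\|d_i\|^2+\big(2q_i-\delta^2\|b_i\|^2-c_i^2\big)s^2+(\omega+c_is)^2+\omega^2\\
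&\ge\|d_i\|^2+q_is^2+(\omega+c_is)^2 .
\end{aligned}$$
As $\|h\|\le1$ and $q_i\le3/2$, it follows that
$$\|B_iy\|^2\le3\|d_i\|^2+2q_i^2s^2+(\omega+c_is)^2\le6\langle B_iy,y-p\rangle .$$
Because $B_i$ is affine and vanishes at $p$, this proves (4) for $B_i/3$. Hence (4) holds for $D_i=\frac13\iota B_i\iota^*$. Thus
$$T_i=I-\frac{D_i}{1-k_i}$$
is an affine $k_i$-strict pseudo-contraction of $H$, and $\iota p\in\Theta$.

*Step 4. Consistency and the residual.* At $y=\iota^*x_t$ we have $s=1$ and $v=v_t$. The first component of $\sum_iw_i^tB_iy$ is therefore $g_t$. The second is $-\langle g_t,h\rangle-\langle w^t,q\rangle$, which vanishes by (8). The third agrees with (6), where in case (a) we use $c\perp E$. So this family produces exactly the replies (6), and the method outputs $\hat x$ on it.

The point $\iota^*\hat x$ has $\xi=0$. In case (a) it also has $\omega=0$, so
$$\rho(\hat x)\ge\frac{c_j}3\ge\frac\theta6=\frac R{42\sqrt2}\min\{1,\sqrt N\,n^{-3/4}\},$$
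and $42\sqrt2<60$. In case (b),
$$\rho(\hat x)\ge\tfrac13\max\{|\omega-\delta|,|\omega+\delta|\}\ge\frac\delta3=\frac R{24\sqrt n}.\qquad∎$$

For comparison, an elementary example shows that prescribed parameters do worse. By the *anchored scheme* we mean (2) with $A=I$, $\gamma=1$ and $f\equiv x_1=u$, as in [5, Corollary 2].

**Proposition 1.** *Fix parameters of the anchored scheme with $\alpha_t,\beta_t\ge0$, $\alpha_t+\beta_t\le1$ and $\max_ik_i\le\gamma_t\le1$, and fix its weights. For each $n$ there is an affine family with $\operatorname{dist}(u,\Theta)=R$ such that*
$$\rho(x_{n+1})\ge\frac R6\min\{1,\sqrt{N/n}\}.$$

*Proof.* Relabel so that $\sum_{t\le n}(\eta_1^{(t)}+\eta_2^{(t)})\le2n/N$. After a translation, work in a plane in which $u=(R,0)$. Choose $0<\vartheta\le\pi/4$ with $\sin^2\vartheta=\min\{1/2,N/(8n)\}$. Let $D_1,D_2$ be the orthogonal projections onto the spans of $(\sin\vartheta,\pm\cos\vartheta)$, and let the other $D_i$ vanish.

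Each $y_t$ is a convex combination of $x_t$, $(I-D_1)x_t$ and $(I-D_2)x_t$. Hence the iterates stay in the wedge $\{(a,b):|b|\le a\tan\vartheta\}$, with $a\le R$. At such points, $I-D_1$ and $I-D_2$ each decrease $a$ by an amount in $[0,2R\sin^2\vartheta]$. The first coordinate of $x_{n+1}$ is therefore at least $R(1-4n\sin^2\vartheta/N)\ge R/2$. This gives $\rho(x_{n+1})\ge\frac R2\sin\vartheta$, which implies the claim. ∎

## 4. Upper bound theorems

By Lemma 1 we may adjoin $J_1$ to the family as a $0$-strict pseudo-contraction. This replaces $N$ by $N+1$ and affects only constants. We may thus write $\rho(x)=\max_i\|D_ix\|$. Fix $p\in\Theta$ with $\|u-p\|\le R$. The methods below do not know $p$.

**Theorem 2.** *Let $K\ge1$. For arbitrary $k_i$-strict pseudo-contractions with $\operatorname{dist}(u,\Theta)\le R$, a deterministic method finds $\hat x$ with $\rho(\hat x)\le R/K$ in $O(N^{2/3}K^{8/3})$ steps. Moreover, $\|\hat x-p'\|\le\|u-p'\|$ for every $p'\in\Theta$.*

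*Proof.* Put $L=3K$ and $\tau=R/L$. Split the indices into $\lceil N/b\rceil$ blocks of size at most $b$. The method runs in phases. A phase has a centre $y$, initially $u$, and starts with $x=y$ at the first block. At the current block $B$, query $g=\sum_{i\in B}D_ix$ and proceed as follows.

- If $\|g\|\le\tau^2/(2R)$, the block passes. Go to the next block, or output $y$ if this was the last one.
- Otherwise move $x$ to $x-g/(2|B|)$. If now $\|x-y\|>\tau$, start a new phase with centre $(x+y)/2$. If not, stay at $B$.

By Lemma 3(i) and convexity, no iterate is farther than $u$ from any point of $\Theta$. In the final phase, each block passes at a point within $\tau$ of $y$. Lemma 3(ii) and the Lipschitz bound then give $\rho(y)\le3\tau=R/K$.

Each move decreases $\|x-p\|^2$ by at least $\|g\|^2/(4b^2)\ge\tau^4/(16R^2b^2)$. If a phase is abandoned after $m$ moves, the parallelogram law gives
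$$\Big\|\frac{x+y}2-p\Big\|^2\le\|y-p\|^2-\frac{m\tau^4}{32R^2b^2}-\frac{\tau^2}4 .$$
So at most $4L^2$ phases are abandoned, and there are at most $32b^2L^4$ moves in all. The number of queries is at most
$$(4L^2+1)\lceil N/b\rceil+32b^2L^4 .$$
For $N\ge L^2$, the choice $b=\lceil(N/L^2)^{1/3}\rceil$ proves the theorem.

For $N<L^2$, instead query every $D_ix$, and move to $x-\frac12D_ix$ as long as some $\|D_ix\|>\tau$. By Lemma 3(i), this takes at most $N(4L^2+1)=O(N^{2/3}L^{8/3})$ queries. ∎

For affine mappings we can also match the dependence on $K$. The proof uses two standard tools: multiplicative weights [1], and the search for large coordinates by repeated halving (see [4]).

**Theorem 3.** *Let $K\ge1$ and $\operatorname{dist}(u,\Theta)\le R$, and suppose that $J_1$ and all the $T_i$ are affine. A deterministic method finds $\hat x$ with $\rho(\hat x)\le R/K$ in*
$$O\Big(\big(K^2+\min\{N,(NK^2)^{2/3}\}\big)\log^{3/2}N\Big)\quad\text{steps.}$$

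*Proof.* Put $L=8K\log N$ and $\tau=R/L$. Let $m$ be the least power of two with
$$m\ge400K^2+L\sqrt{N\log N}+\min\{N,(NL^2)^{2/3}\}. \tag{9}$$
Since $K\sqrt N\le K^2+\min\{N,(NK^2)^{2/3}\}$, it suffices to use $O(m)$ queries.

The formula $|v|_i^2=2\langle D_i(p+v),v\rangle$ defines a seminorm, and
$$P_i(x)=|x-p|_i^2,\qquad\|D_ix-D_iy\|^2\le|x-y|_i^2=2\langle D_ix-D_iy,x-y\rangle .$$
In particular, two queries determine $\sum_{i\in B}|x-y|_i^2$ for any set $B$.

*Step 1. A reference point.* Starting from $u$, iterate $x\mapsto x-\frac12D_wx$ with uniform weights, and let $y$ be the mean of the first $m$ points. Lemma 3(i) and convexity give
$$\|y-p\|\le R,\qquad\sum_i|y-p|_i^2\le\frac{4NR^2}m. \tag{10}$$
We next find numbers $r_i$ with $|r_i-\|D_iy\||\le\tau$. If $L^2>\sqrt m$, query each $D_iy$.

Otherwise, let $b$ be the largest power of two not exceeding $\sqrt m/L^2$. Apply the test of Lemma 3(ii) at $y$ to $\lceil N/b\rceil$ blocks of size at most $b$, and recursively halve each block that fails. Put $r_i=0$ on passing blocks. On failing singletons the value is known exactly.

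A failing block of size at most $s$ has $\sum_{i\in B}\|D_iy\|^2>\tau^4/(4R^2s)$. By (10), at most $16(b/2^d)NL^4/m$ blocks fail at depth $d$. In both cases, finding the $r_i$ costs
$$O\big(1+N\min\{1,L^2/\sqrt m\}\big)$$
queries, which is $O(m)$ by (9).

*Step 2. The iteration.* Let $x_1=u$ and $x_{t+1}=x_t-\frac12D_{w^t}x_t$ for $t\le m$, with probability vectors $w^t$ to be specified. The output is $\hat x=\frac1m\sum_{t\le m}x_t$. By Lemma 3(i),
$$\sum_{t\le m}\sum_iw_i^t|x_t-p|_i^2\le4R^2. \tag{11}$$

The binary expansion of $t$ partitions $\{1,\dots,t\}$ into dyadic intervals of distinct, decreasing lengths. Call this partition $\mathcal D(t)$, and put
$$W_i(t)=\sum_{\mathcal I\in\mathcal D(t)}\Big\|\sum_{s\in\mathcal I}D_ix_s\Big\|,\qquad W_i(0)=0 .$$
Passing from $t-1$ to $t$ merges $\{t\}$ with some final intervals. Hence
$$W_i(t)\le W_i(t-1)+\|D_ix_t\|,\qquad W_i(m)=m\|D_i\hat x\|. \tag{12}$$
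Step 3 will provide estimates with $|\widehat W_i(t)-W_i(t)|\le2m\tau$. Put $\lambda=1/(4m\tau)$ and
$$w_i^t=\frac1{2N}+\frac{\exp(\lambda\widehat W_i(t-1))}{2\sum_j\exp(\lambda\widehat W_j(t-1))}.$$

Let $\pi^t$ be the probability vector proportional to $\exp(\lambda W_i(t-1))$. Then $\pi_i^t\le2e\,w_i^t$. Also $\lambda\|D_ix_t\|\le L/(2m)\le1$. By (12) and the bound $e^a\le1+2a$ on $[0,1]$,
$$\log\sum_ie^{\lambda W_i(m)}\le\log N+2\lambda\sum_{t,i}\pi_i^t\|D_ix_t\| .$$
By the Cauchy–Schwarz inequality and (11), the last sum is at most $R\sqrt{8em}<5R\sqrt m$. Therefore
$$\rho(\hat x)\le4\tau\log N+\frac{10R}{\sqrt m}\le\frac RK .$$

*Step 3. The estimates.* At each time, one new interval $\mathcal I$ enters the partition. Let $\ell$ be its length and $x_{\mathcal I}$ the mean of its iterates. Put
$$v_{\mathcal I}=\ell(x_{\mathcal I}-y),\qquad \epsilon_\ell=\tfrac15m\tau(\ell/m)^{1/3}.$$
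Find all $i$ with $|v_{\mathcal I}|_i>\epsilon_\ell$ as follows: start from the full index set, and halve a set $B$ whenever $\sum_{i\in B}|v_{\mathcal I}|_i^2>\epsilon_\ell^2$. For the indices found, query $D_ix_{\mathcal I}$ individually. The sets at each depth are disjoint, so the total cost is
$$O\Big(1+\epsilon_\ell^{-2}\log N\sum_i|v_{\mathcal I}|_i^2\Big). \tag{13}$$

For every other index, $\ell r_i$ approximates $\ell\|D_ix_{\mathcal I}\|=\|\sum_{s\in\mathcal I}D_ix_s\|$ within $\epsilon_\ell+\ell\tau$. Summing these values over $\mathcal D(t)$ defines $\widehat W_i(t)$. Its error is at most $2m\tau$, because $\sum_{d\ge0}2^{-d/3}<5$.

Finally, $w_i^t\ge1/(2N)$. Thus (10) and (11) give, for each length $\ell$,
$$\sum_{|\mathcal I|=\ell}\sum_i|v_{\mathcal I}|_i^2\le2\ell\sum_{t\le m}\sum_i\big(|x_t-p|_i^2+|y-p|_i^2\big)\le24\ell NR^2 .$$
Summing (13) over all intervals, with $\ell$ running through the powers of two up to $m$, gives
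$$O\Big(m+\frac{NL^2\log N}m\sum_\ell(\ell/m)^{1/3}\Big).$$
This is $O(m)$ by (9). ∎

**Corollary 1.** *Let $K>60$. Consider the least worst-case number of steps in which a deterministic method reaches $\rho\le R/K$, given $\operatorname{dist}(u,\Theta)\le R$.*

(i) *For arbitrary strict pseudo-contractions and fixed $K$, it has exact order $N^{2/3}$.*

(ii) *For affine $T_i$ and $J_1$, it has order $K^2+\min\{N,(NK^2)^{2/3}\}$, uniformly in $N$ and $K$, up to a factor $O(\log^{3/2}N)$.*

*Proof.* By Theorem 1, a successful method needs both
$$n\ge\min\{N/8,\ (NK^2/3600)^{2/3}\}\quad\text{and}\quad n\ge K^2/576 .$$
Theorems 2 and 3 give the upper bounds. ∎

The faster method can also be used to reach the solution of (3), by the usual hybrid steepest descent argument [16].

**Corollary 2.** *Let $G=A-\gamma f$ be Lipschitz and strongly monotone. Let $\alpha_m>0$, $\alpha_m\to0$, $\sum\alpha_m=\infty$, and $0<\varepsilon_m\le R$ with $\varepsilon_m\to0$. Put $x_1=u$. Let $x_{m+1}$ be the output of Theorem 2 with starting point $x_m-\alpha_mGx_m$, radius $R+\sum_{l\le m}\alpha_l\|Gx_l\|$ and target residual $\varepsilon_m$. Then $x_m$ converges strongly to the solution $z$ of (3).*

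*Proof.* The last assertion of Theorem 2 shows by induction that the radii are valid. Let $\mu$ be the strong monotonicity constant of $G$. The same assertion gives, for large $m$,
$$\|x_{m+1}-z\|^2\le(1-\mu\alpha_m)\|x_m-z\|^2-2\alpha_m\langle Gz,x_m-z\rangle+2\alpha_m^2\|Gz\|^2 .$$
The right side is at most $(1-\mu\alpha_m/2)\|x_m-z\|^2+O(\alpha_m)$, so $(x_m)$ is bounded. Since $\rho(x_m)\to0$, the demiclosedness principle places all weak cluster points in $\Theta$. Hence $\liminf\langle Gz,x_m-z\rangle\ge0$ by (3), and Lemma 2 applies. ∎

**Remark**

(1) For affine families, the attainable accuracy changes abruptly near $n=N$. After $\lfloor N/8\rfloor$ steps, every deterministic method has worst-case residual at least a constant times $RN^{-1/4}$. Yet $O(N\log^{3/2}N)$ steps suffice for the residual $RN^{-1/2}$.

(2) Determinism cannot be dropped from Theorem 1(a). Modify the block method of Theorem 2 with $b=\lceil\sqrt N\rceil$ and $\ell=\lceil\log_2(24bL^2)\rceil$. Let a block pass when $\ell$ sums $\sum_{i\in B}\pm D_ix$, with independent uniform signs, all have norm at most $\tau$. Make the move and check for a restart after every test.

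By Lemma 3(i), the quantities $\sum_{i\in B}\|D_ix\|^2$ sum to at most $8bR^2$ over all tests. By Markov's inequality, the expected number of failed tests is at most $8\ell bL^2$. At most $8bL^2$ tests involve a residual exceeding $\tau$, and each of these passes with probability at most $2^{-\ell}$. For fixed $K$, the method therefore succeeds with probability at least $2/3$ in $O(\sqrt N\log^2N)$ expected steps.

(3) We have not determined the optimal randomized bound, or the optimal dependence on $K$ for nonlinear families.
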